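# OPTIMAL CONVERGENCE RATE OF PROJECTED STOCHASTIC SUBGRADIENT METHODS UNDER SECOND-MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a projected stochastic subgradient method can be accelerated by changing its search direction. We minimize a $c$-strongly convex function over a compact convex set that is accessed only through its metric projection. The stochastic subgradients have total second moment at most $\nu\sigma^2$ and second moment at most $\sigma^2$ in each direction. The tangent cone at the solution has statistical dimension at most $\delta\le\nu$, and these parameters are known. With $t$ subgradients and $Q$ projections, where $(t+1)^2\le Q\le e^{\delta/128}/4$, the minimax expected objective error is, up to absolute constants,

$$\frac{\sigma^2}{c}\min\left\{1,\ \frac1t\sqrt{\frac{\nu\delta}{\log(e\nu/\delta)}}\right\}.$$

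It is attained by a truncated conjugate gradient-type direction with $\beta_t=1-1/t$, combined with randomly perturbed projections. For large $\delta$ and the same range of $t$, the steepest descent direction and the conjugate gradient-like direction with $\beta_t\le1/t$ have $\nu$ in place of the square root, whatever their step sizes. An exponential-time method that is given the set explicitly replaces the square root by $\delta\log(2t)$.

*2020 Mathematics Subject Classification.* 90C15, 90C25, 90C60.

*Key words and phrases.* conjugate gradient direction, heavy-tailed noise, oracle complexity, projected stochastic subgradient method, statistical dimension.

## 1. Introduction

Our subject is the problem studied by Sekine and Iiduka [20].

**Problem 1.1.** Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, and let $f(w):=\mathbb E[F(w,\xi)]$ be $c$-strongly convex, where $c>0$. Find the minimizer $w^\star$ of $f$ over $X$.

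An example is the support vector machine (SVM) problem

$$\text{minimize }\ \frac\lambda2\|w\|^2+\mathbb E\left[\max\{0,1-y\langle w,x\rangle\}\right]\ \text{ subject to } w\in X, \tag{1.1}$$

where $X$ expresses prior knowledge, such as sparsity. As in [14, 17, 20], we assume the following.

- (i) Independent copies $\xi_0,\xi_1,\ldots$ of $\xi$ are available.
- (ii) For $w\in X$, an oracle returns $\mathsf G(w,\xi)$ with $\mathsf g(w):=\mathbb E[\mathsf G(w,\xi)]\in\partial f(w)$.
- (iii) $\mathbb E\|\mathsf G(w,\xi)\|^2\le B^2$ for all $w\in X$.

Let $P_X$ be the metric projection onto $X$. The method of [20] starts from $\mathsf d_0:=-\mathsf G(w_0,\xi_0)$ and computes

$$\mathsf d_t:=-\mathsf G(w_{t-1},\xi_{t-1})+\beta_t\mathsf d_{t-1},\qquad w_t:=P_X(w_{t-1}+\gamma_t\mathsf d_t). \tag{1.2}$$

The choice $\beta_t=0$ gives the classical method, whose averaged iterates have objective error $\mathcal O(B^2/(ct))$ [14]. The *conjugate gradient-like direction* with $\beta_t\le1/t$ was intended to accelerate it. The bound $\mathbb E\|w_t-w^\star\|^2=\mathcal O(1/t)$ proved in [20], however, does not improve on the classical one [17]. This leaves two questions. Can another direction do better, and by how much?

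The order $1/t$ is optimal, so a gain must come from the factor $B^2$. This factor often grows in proportion to the dimension. We therefore introduce two more parameters.

- (iv) $\mathbb E\langle\mathsf G(w,\xi),v\rangle^2\le\sigma^2\|v\|^2$ for all $w\in X$ and $v\in\mathbb R^n$.
- (v) The tangent cone $T$ of $X$ at $w^\star$ satisfies $\mathbb E\|P_T(Z)\|^2\le\delta$, where $Z$ is a standard Gaussian vector.

The expectation in (v) is the *statistical dimension* of $T$ [3]. Conditions (iv) and (v) always hold with $\sigma=B$ and $\delta=n$, but both parameters can be much smaller. Throughout, we assume that $1\le\delta\le\nu$, and we write

$$\nu:=\frac{B^2}{\sigma^2},\qquad \rho:=\sqrt{\frac\nu\delta},\qquad D:=\sqrt{\frac{\nu\delta}{1+\log\rho}}. \tag{1.3}$$

Thus $\delta\le D\le\nu$, and the classical rate is $\sigma^2\nu/(ct)$.

Earlier results suggest that $\nu$ might be replaced by $\delta$. This is true for constrained estimation of a Gaussian mean [19]. Under light-tailed noise, mirror descent exploits sparsity [2] or small Gaussian width [21] when it is supplied with a potential suited to $X$, whereas Euclidean linear updates can be suboptimal [15]. Instance-dependent guarantees for smooth constrained problems are given in [11, 13]. Under second-moment conditions, clipping improves the confidence term of the classical method, but the leading term still involves the total variance [10]. Robust mean estimators adapted to general norms are given in [16], without an efficient implementation. To our knowledge, the optimal rate under (i)–(v) was not known.

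We propose the following method. Put $a:=\sqrt{(1+\log\rho)/6}$ and $m:=\delta\rho/a=\sqrt6D$, and define

$$\beta_t:=1-\frac1t,\qquad \gamma_t:=\frac2{c(t+1)},\qquad s_t:=\frac\sigma c\sqrt{\frac m{\delta t}},\qquad \tau_t:=\frac{a\sigma}2\sqrt{\frac{mt}\delta}.$$

Let $\widehat{\mathsf G}_t$ equal $\mathsf G(w_t,\xi_t)$ if its norm is at most $\tau_t$, and zero otherwise. Given $w_0\in X$ and $\mathsf d_0:=0$, compute for $t\ge1$

$$\begin{aligned}
\mathsf d_t&:=-\widehat{\mathsf G}_{t-1}+cw_{t-1}+\beta_t\mathsf d_{t-1},\\
z_t&:=\frac1{k_t}\sum_{j=1}^{k_t}P_X(\gamma_t\mathsf d_t+s_tZ_{t,j}),\\
w_t&:=w_{t-1}+\frac2{t+2}(z_t-w_{t-1}).
\end{aligned}\tag{1.4}$$

The $Z_{t,j}$ are standard Gaussian vectors, independent of one another and of the samples. The integers $k_t$ are specified in Theorem 3.1. The individual ingredients are known: double averaging [18], Gaussian smoothing of a dual potential [1], and truncation by norm [8].

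To state optimality, call an algorithm a *projection method* if it knows $n,c,B,\sigma,\delta$ and learns about the problem only through calls to $\mathsf G$ and $P_X$. It may use randomness and unlimited computation and memory. We require its subgradient query points and its output $\widehat w$ to be values returned by $P_X$. For any other feasible point, this costs just one extra projection.

Let $R(t,Q)$ be the infimum, over projection methods with at most $t$ calls to $\mathsf G$ and $Q$ calls to $P_X$, of the worst value of $\mathbb E[f(\widehat w)]-f(w^\star)$. The worst case is taken over all problems, in all dimensions, that satisfy (i)–(v).

**Theorem 1.2.** *If $t\ge1$ and $(t+1)^2\le Q\le e^{\delta/128}/4$, then*

$$2^{-14}\,\frac{\sigma^2}c\min\left\{1,\frac Dt\right\}\le R(t,Q)\le3100\,\frac{\sigma^2}c\min\left\{1,\frac Dt\right\}.$$

*The same bounds hold when the error is measured by $(c/2)\mathbb E\|\widehat w-w^\star\|^2$. Method (1.4) attains the upper bound.*

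Apart from the logarithm, the optimal rate is the geometric mean of the classical rate and the Gaussian estimation rate. Raising the projection budget from polynomial in $t$ to $e^{\delta/128}/4$ does not improve it.

Section 2 collects the tools. Section 3 analyzes (1.4), and Section 4 proves the lower bound. Section 5 compares the optimal rate with that of (1.2) and with a rate attainable when $X$ is given explicitly. Section 6 concludes.

## 2. Mathematical preliminaries

For $u,w\in X$, strong convexity gives

$$f(u)\ge f(w)+\langle\mathsf g(w),u-w\rangle+\frac c2\|u-w\|^2. \tag{2.1}$$

Condition (iv) implies $\|\mathsf g(w)\|\le\sigma$. Hence

$$\frac c2\|w-w^\star\|^2\le f(w)-f(w^\star)\le\frac{\sigma^2}{2c}\qquad(w\in X). \tag{2.2}$$

The tangent cone of $X$ at $w$ is the closure of the cone generated by $X-w$. Every closed convex cone $T$ satisfies

$$\|P_T(v)\|=\max\{\langle v,u\rangle:u\in T,\ \|u\|\le1\}. \tag{2.3}$$

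For the rest of this section, suppose that $w^\star=0$ and that (v) holds. For $s>0$, define

$$\varphi(\theta):=\max_{u\in X}\left\{\langle\theta,u\rangle-\frac12\|u\|^2\right\},\qquad \varphi_s(\theta):=\mathbb E\varphi(\theta+sZ),$$

and put $r_s(\theta):=(\mathbb E\|P_X(\theta+sZ)\|^2)^{1/2}$. The function $\varphi$ is convex, with $\nabla\varphi=P_X$. The function $\varphi_s$ is smooth and convex in $\theta$, and it is nondecreasing in $s$.

**Proposition 2.1.** *For all $\theta\in\mathbb R^n$ and $s>0$:*

(a) $r_s(\theta)^2\le2\varphi_s(\theta)$;

(b) $\varphi_s(\theta)\le\frac9{16}\|\theta\|^2+\frac92\delta s^2$;

(c) $\operatorname{tr}\nabla^2\varphi_s(\theta)\le r_s(\theta)\sqrt\delta/s$.

*Proof.* The function maximized in the definition of $\varphi$ is $1$-strongly concave and vanishes at $0\in X$. Thus $\varphi(\theta)\ge\|P_X(\theta)\|^2/2$, which gives (a).

Since $X\subset T$, (2.3) gives $\langle Z,u\rangle\le\|P_T(Z)\|\|u\|$ for $u\in X$. Therefore

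$$\varphi(\theta+sZ)\le\frac12\left(\|\theta\|+s\|P_T(Z)\|\right)^2\le\frac9{16}\|\theta\|^2+\frac92s^2\|P_T(Z)\|^2,$$

and (b) follows. Finally, Gaussian integration by parts gives

$$s\operatorname{tr}\nabla^2\varphi_s(\theta)=\mathbb E\langle Z,P_X(\theta+sZ)\rangle\le\mathbb E\left[\|P_T(Z)\|\,\|P_X(\theta+sZ)\|\right].$$

The Cauchy–Schwarz inequality yields (c). □

The next estimate controls random jumps that may be longer than the smoothing scale. It produces the sharp logarithmic factor in $D$.

**Proposition 2.2.** *Suppose that a random vector $V$ satisfies $\|V\|\le as$, $\mathbb E\|V\|^2\le\eta^2B^2$, and $\mathbb E\langle V,v\rangle^2\le\eta^2\sigma^2\|v\|^2$ for all $v$. Then, for each fixed $\theta$,*

$$\mathbb E\varphi_s(\theta+V)\le\varphi_s(\theta)+\langle\nabla\varphi_s(\theta),\mathbb EV\rangle+\frac{\eta^2\sigma B}{2as}\,r_s(\theta).$$

*Proof.* Write $Y:=P_X(\theta+sZ)$, $H:=\nabla^2\varphi_s(\theta)$, and $r:=r_s(\theta)$. Fix a unit vector $e$. Put $\zeta:=\langle Z,e\rangle$ and $p(\zeta):=\mathbb E[\langle Y,e\rangle\mid\zeta]$. Because $P_X$ is monotone and nonexpansive, $p$ is nondecreasing and Lipschitz. It is also bounded.

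Let $h(\ell):=\langle e,\nabla^2\varphi_s(\theta+\ell se)e\rangle$. A shift of the Gaussian variable and the Cauchy–Schwarz inequality give

$$sh(\ell)=e^{-\ell^2/2}\,\mathbb E[p'(\zeta)e^{\ell\zeta}]\le e^{-\ell^2/2}(sh(0))^{1/2}\left(\mathbb E[p'(\zeta)e^{2\ell\zeta}]\right)^{1/2}.$$

Write $\|p\|_2:=(\mathbb Ep(\zeta)^2)^{1/2}$. Integration by parts shows that

$$\mathbb E[p'(\zeta)e^{2\ell\zeta}]=\mathbb E[p(\zeta)(\zeta-2\ell)e^{2\ell\zeta}]\le\|p\|_2\,e^{4\ell^2}\sqrt{1+4\ell^2}\le\|p\|_2\,e^{6\ell^2}.$$

Consequently, $h(\ell)\le e^{5\ell^2/2}(h(0)\|p\|_2/s)^{1/2}$, where $\|p\|_2^2\le\mathbb E\langle Y,e\rangle^2$.

For $0<\|v\|\le as$, apply Taylor's formula in the direction $e=v/\|v\|$. We obtain

$$\varphi_s(\theta+v)-\varphi_s(\theta)-\langle\nabla\varphi_s(\theta),v\rangle\le\frac{e^{5a^2/2}}{2\sqrt s}\langle v,Hv\rangle^{1/2}\left(\|v\|\sqrt{\mathbb E_Z\langle Y,v\rangle^2}\right)^{1/2}.$$

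Now substitute $V$, taken to be independent of $Z$. The hypotheses and Proposition 2.1(c) imply

$$\mathbb E\langle V,HV\rangle\le\frac{\eta^2\sigma^2r\sqrt\delta}s,\qquad \mathbb E\left[\|V\|\sqrt{\mathbb E_Z\langle Y,V\rangle^2}\right]\le\eta^2B\sigma r.$$

By the Cauchy–Schwarz inequality, the expected remainder is at most

$$\frac{\eta^2\sigma Br}{2s}\cdot\frac{e^{5a^2/2}}{\sqrt\rho}.$$

Since $a\le e^{(a^2-1)/2}$, we have $ae^{5a^2/2}\le e^{3a^2-1/2}=\sqrt\rho$. This proves the assertion. □

## 3. Convergence rate analysis of the proposed method

**Theorem 3.1.** *Assume (i)–(v), and choose $k_t$ in either of the following ways:*

(a) $k_t:=\lceil t/m\rceil$;

(b) *$k_t:=\lceil64L/(ct)\rceil$, provided that $\mathsf g$ is $L$-Lipschitz on $X$, where $L>0$.*

*Then the sequence generated by (1.4) satisfies, for every $t\ge1$,*

$$\frac c2\mathbb E\|w_t-w^\star\|^2\le\mathbb E[f(w_t)]-f(w^\star)\le\frac{3100\,\sigma^2D}{c(t+1)}.$$

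Case (a) requires no smoothness. In case (b), each iteration with $t\ge64L/c$ uses one subgradient and one projection, as (1.2) does.

*Proof.* Dividing $f$ and $\mathsf G$ by $c$, we may assume that $c=1$. Put $\theta_t:=\gamma_t\mathsf d_t$. Since $\tau_0=0$, we have $\theta_1=w_0$. For a fixed $t\ge1$, write

$$\alpha:=\frac2{t+2},\qquad \eta:=\frac\alpha{1-\alpha}=\frac2t,\qquad s:=s_t,\qquad \varepsilon:=s\sqrt\delta.$$

The recursion for $\mathsf d_t$ becomes

$$\theta_{t+1}=(1-\alpha)\theta_t+\alpha(w_t-\widehat{\mathsf G}_t). \tag{3.1}$$

The method is therefore translation equivariant, and we may also assume that $w^\star=0$. The parameters satisfy

$$\varepsilon^2=\frac{\sigma^2m}t,\qquad \eta\tau_t=as,\qquad \frac{\sigma B}{ts}=a\varepsilon. \tag{3.2}$$

Put $\Delta(w):=f(w)-f(0)$, $\bar z:=\nabla\varphi_s(\theta_t)$, $r:=r_s(\theta_t)$, and $g:=\mathsf g(w_t)$. Note that $\|\bar z\|\le r$. Let $\mathbb E_t$ denote expectation over $\xi_t$ alone.

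We first estimate the truncation bias. Conditions (iii) and (iv), Markov's inequality, and (3.2) give

$$|\langle g-\mathbb E_t\widehat{\mathsf G}_t,\bar z\rangle|\le\sigma\|\bar z\|\,\frac B{\tau_t}\le2r\varepsilon. \tag{3.3}$$

Next, (3.1) can be written as

$$\theta_{t+1}=(1-\alpha)(\theta_t-\eta\widehat{\mathsf G}_t)+\alpha w_t.$$

Proposition 2.2 applies to $V=-\eta\widehat{\mathsf G}_t$, and its remainder term equals $\eta r\varepsilon$ by (3.2). Convexity of $\varphi_s$, Proposition 2.1(b), and (3.3) thus yield

$$\mathbb E_t\varphi_s(\theta_{t+1})\le(1-\alpha)\varphi_s(\theta_t)+\alpha\left(-\langle g,\bar z\rangle+3r\varepsilon+\frac9{16}\|w_t\|^2+\frac92\varepsilon^2\right). \tag{3.4}$$

By (2.1),

$$\Delta(w_t)\le\langle g,w_t\rangle-\frac12\|w_t\|^2,\qquad \Delta(w_t)\le\Delta(w_{t-1})+\langle g,w_t-w_{t-1}\rangle.$$

Combining these inequalities with weights $\alpha$ and $1-\alpha$ gives

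$$\Delta(w_t)\le(1-\alpha)\Delta(w_{t-1})+\alpha\langle g,z_t\rangle-\frac\alpha2\|w_t\|^2. \tag{3.5}$$

It remains to control $\langle g,z_t-\bar z\rangle$. Condition on the history before the vectors $Z_{t,j}$ are drawn. Then $z_t-\bar z$ has mean zero and second moment at most $r^2/k_t$.

In case (a), the conditional mean of $\langle g,z_t-\bar z\rangle$ is at most $\sigma r/\sqrt{k_t}\le r\varepsilon$. In case (b), we may subtract $\mathsf g((1-\alpha)w_{t-1}+\alpha\bar z)$ from $g$ without changing this mean. It is then at most $L\alpha r^2/k_t\le r^2/32$. In both cases, Young's inequality and Proposition 2.1(a) give

$$\mathbb E[\langle g,z_t-\bar z\rangle+3r\varepsilon]\le\frac1{16}\mathbb E[r^2]+72\varepsilon^2\le\frac18\mathbb E\varphi_s(\theta_t)+72\varepsilon^2. \tag{3.6}$$

Define

$$E_t:=\mathbb E[\Delta(w_{t-1})+\varphi_{s_t}(\theta_t)].$$

Add (3.4) and (3.5), and apply (3.6). Since $\|w_t\|^2/16\le\Delta(w_t)/8$ and $s_{t+1}\le s_t$, we obtain

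$$\left(1-\frac\alpha8\right)E_{t+1}\le\left(1-\frac{7\alpha}8\right)E_t+77\alpha\varepsilon^2.$$

Equivalently,

$$\left(t+\frac74\right)E_{t+1}\le\left(t+\frac14\right)E_t+\frac{154\sigma^2m}t. \tag{3.7}$$

We prove by induction that $E_t\le A/t$, where $A:=1250\sigma^2m$. Because $m\ge1$, (2.2) and Proposition 2.1(b) give $E_1\le6\sigma^2m$. If the claim holds at $t$, the right side of (3.7) is at most

$$A\left(1+\frac3{8t}\right)\le A\,\frac{t+7/4}{t+1}.$$

Hence it holds at $t+1$. The theorem follows from $\mathbb E\Delta(w_t)\le E_{t+1}$, the inequality $1250\sqrt6<3100$, and (2.2). □

## 4. Lower bound for all projection methods

We hide the solution as one extreme point of $X$. Hiding a spike from an oracle is a familiar device in computational convexity [6]. Here the spike must stay hidden even though the subgradients reveal some of its coordinates.

**Theorem 4.1.** *Let $\delta\ge64$ and $t\ge1$. Consider a projection method with at most $t$ subgradient calls and at most $e^{\delta/128}/4$ projections. There is a problem satisfying (i)–(v) in dimension $\lfloor\nu\rfloor$, with a quadratic objective, for which*

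$$\mathbb E[f(\widehat w)]-f(w^\star)=\frac c2\mathbb E\|\widehat w-w^\star\|^2\ge2^{-14}\,\frac{\sigma^2}c\min\left\{1,\frac Dt\right\}.$$

*Proof.* Put

$$n:=\lfloor\nu\rfloor,\qquad k:=\lfloor D/32\rfloor,\qquad p:=\min\left\{1,\frac k{4t}\right\},\qquad r:=\frac{\sigma\sqrt p}{2c}.$$

Then $n\ge\nu/2$ and $k\ge D/64$. Define the Minkowski sum

$$K:=\frac1{\sqrt n}\left(\{x:\|x\|_\infty\le1,\ \|x\|_1\le k\}+\{x:\|x\|\le\sqrt\delta/8\}\right).$$

Let $\|q\|_{(k)}$ be the sum of the $k$ largest absolute values of the coordinates of $q$. The support function of $K$ is

$$h_K(q)=\frac1{\sqrt n}\left(\|q\|_{(k)}+\frac{\sqrt\delta}8\|q\|\right). \tag{4.1}$$

Every point of $K$ has norm at most $\sqrt{k/n}+\sqrt{\delta/(64n)}\le1/2$.

For $u\in\{\pm1/\sqrt n\}^n$, let

$$X_u:=r\operatorname{conv}(K\cup\{u\}).$$

With probability $1-p$, let $\xi=0$. With probability $p$, choose $i$ uniformly from $\{1,\ldots,n\}$ and let $\xi=(crn/p)u_ie_i$, where $e_i$ is the $i$th coordinate vector. Set

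$$F(w,\xi):=\frac c2\|w\|^2-\langle\xi,w\rangle,\qquad \mathsf G(w,\xi):=cw-\xi.$$

Since $\mathbb E\xi=cru$, the solution is $w^\star=ru$, and $f(w)-f(w^\star)=(c/2)\|w-ru\|^2$.

*Moment conditions.* We have $\mathbb E[\xi\xi^\top]=(\sigma^2/4)I$, and $\|cw\|\le\sigma/2$ on $X_u$. The triangle inequality in $L^2$ gives (iv). Summing (iv) over the coordinate directions gives (iii).

*The tangent cone.* The cone $T$ is generated by $K-u$, and all points of $K-u$ have norm at least $1/2$. By (2.3),

$$\|P_T(Z)\|\le2\left(h_K(Z)+|\langle Z,u\rangle|\right). \tag{4.2}$$

Let $W$ be the average of the $k$ largest numbers among $Z_1^2,\ldots,Z_n^2$. Jensen's inequality gives

$$e^{\mathbb EW/4}\le\frac1k\sum_{i=1}^n\mathbb Ee^{Z_i^2/4}\le\frac{2n}k.$$

Therefore $\mathbb E\|Z\|_{(k)}^2\le k^2\mathbb EW\le4k^2\log(2n/k)$. The function $x^2\log(2\nu/x)$ increases on $(0,\nu]$, so

$$k^2\log\frac{2n}k\le\frac{\nu\delta}{1024}\cdot\frac{\log\left(64\rho\sqrt{1+\log\rho}\right)}{1+\log\rho}\le\frac{5\nu\delta}{1024}\le\frac{n\delta}{64}.$$

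Equations (4.1) and (4.2) now imply

$$\left(\mathbb E\|P_T(Z)\|^2\right)^{1/2}\le2\left(\frac{\sqrt\delta}4+\frac{\sqrt\delta}8+1\right)\le\sqrt\delta.$$

Thus (v) holds.

*The projections do not reveal the solution.* Choose $u$ uniformly at random, and draw all $t$ samples in advance. Let $S$ be the set of coordinates that appear in nonzero samples. Since $\mathbb E|S|\le k/4$, we have $|S|\le k$ with probability at least $3/4$.

Condition on samples with $|S|\le k$ and on the internal randomness of the method. The signs of $u_i$, $i\notin S$, remain independent and uniform. Simulate the method with $P_{rK}$ in place of $P_{X_u}$, stopping it if it exceeds either budget. The simulated run does not depend on these signs.

Consider a projection query $v$ in this run. Put $x:=P_{rK}(v)$ and $q:=v-x$, so that $\langle q,x\rangle=rh_K(q)$. If

$$\langle q,u\rangle\le h_K(q), \tag{4.3}$$

then $\langle q,x'-x\rangle\le0$ for every $x'\in X_u$, and hence $x=P_{X_u}(v)$.

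The coordinates in $S$ contribute at most $\|q\|_{(k)}/\sqrt n$ to $\langle q,u\rangle$. By (4.1) and Hoeffding's inequality, (4.3) fails with probability at most

$$\mathbb P\left(\sum_{i\notin S}q_i\sqrt n\,u_i>\frac{\sqrt\delta}8\|q\|\right)\le e^{-\delta/128}.$$

A union bound shows that (4.3) holds for every query with conditional probability at least $3/4$. In that event, the real and simulated runs coincide.

Consequently, $\widehat w\in rK$ with probability at least $1/2$, and then $\|\widehat w-ru\|\ge r/2$. The expected objective error, averaged over $u$, is at least

$$\frac{cr^2}{16}=\frac{\sigma^2p}{64c}\ge2^{-14}\,\frac{\sigma^2}c\min\left\{1,\frac Dt\right\}.$$

Some fixed $u$ has at least this expected error. □

*Proof of Theorem 1.2.* The assumptions on $Q$ imply $\delta\ge64$, so Theorem 4.1 gives the lower bound. For the upper bound, use Theorem 3.1(a) and (2.2). Computing $w_t$ takes at most $t$ subgradients and $\sum_{j\le t}k_j\le t(t+1)/2$ projections. The initial point, the query points, and the output add at most $t+1$ projections. The total is at most $(t+1)^2$. □

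## 5. Comparison with other methods

### 5.1. Steepest descent and conjugate gradient-like directions

Define the *memory* of (1.2) by $M_0:=1$ and $M_t:=1+\beta_tM_{t-1}$. This is the total weight of the subgradients in $\mathsf d_t$. If $\beta_t\le1/t$, as in [20], then $M_t\le2$. If $\beta_t\le\beta<1$, then $M_t\le1/(1-\beta)$. The latter case includes any conjugate gradient formula truncated to $[0,\beta]$.

**Theorem 5.1.** *Let $M\ge1$ and $\delta\ge128M^3$. There are a problem satisfying (i)–(v) and an initial point with the following property. Let $\gamma_j,\beta_j\ge0$ be arbitrary measurable functions of $\xi_0,\ldots,\xi_{j-1}$, with $M_j\le M$ for all $j$. Then, with probability at least $1-te^{-\nu/(32M^2)}$, every convex combination $w$ of the iterates $w_0,\ldots,w_t$ of (1.2) satisfies*

$$\|w-w^\star\|^2\ge\frac{\sigma^2}{8c^2}\cdot\frac1{1+64M^2t/\nu}.$$

*Proof.* By scaling, assume that $c=1$ and $\sigma=2$, so that $B^2=4\nu$. Put $n:=\lceil\nu\rceil+2$ and $\vartheta:=6M/\sqrt\nu\le1$. Let $X$ be the intersection of the unit ball with

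$$C:=\{he_1+y:y\perp e_1,\ \|y\|\le\vartheta h\}.$$

Take $f(w):=\|w\|^2/2$, $w_0:=e_1$, and $\mathsf G(w,\xi):=w+N$. Here $N$ is uniform on the sphere of radius $\sqrt\nu$ in $\{e_1,w\}^\perp$, a space of dimension at least $\nu$.

Conditions (iii) and (iv) follow directly. Also $w^\star=0$ and $T=C$. By (2.3),

$$\left(\mathbb E\|P_C(Z)\|^2\right)^{1/2}\le1+\vartheta\sqrt{n-1}\le8M,$$

which gives (v).

Put $q_j:=-\mathsf d_j$ and $r_j:=\|w_j\|$, and let $N_j$ be the noise in $\mathsf G(w_j,\xi_j)$. A uniform unit vector in $\mathbb R^d$ has a given coordinate below $-x$ with probability at most $e^{-dx^2/2}$ [4]. Hence, with the probability stated in the theorem,

$$\langle N_{j-1},q_{j-1}\rangle\ge-\frac{\sqrt\nu\,\|q_{j-1}\|}{4M}\qquad(1\le j\le t).$$

For $j=1$ this is automatic. Since $\beta_j\|q_{j-1}\|\le2M\sqrt\nu$, on this event we have

$$\langle N_{j-1},q_j\rangle\ge\nu/2. \tag{5.1}$$

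We prove by induction on $j\le t$ that

$$\langle w_{j-1},q_j\rangle\le2M_jr_{j-1}^2,\qquad \langle e_1,q_j\rangle\le2M_jr_{j-1}, \tag{5.2}$$

$$r_j^2\ge r_{j-1}^2\left(1-32M^2r_{j-1}^2/\nu\right)>0. \tag{5.3}$$

For $j=1$, (5.2) follows from $q_1=M_1(w_0+N_0)$.

Suppose that (5.2) holds at $j$. Write $w:=w_{j-1}=he_1+y$ and $r:=r_{j-1}$, and define

$$\tau:=\frac{4Mr^2}\nu,\qquad \kappa:=\frac{\tau^2\nu}{\vartheta^2h^2},\qquad u:=w-\tau N_{j-1}-\kappa y.$$

Since $h^2\ge r^2/2$ and $r\le1$, we have $\kappa\le1$. The inequality $(1-\kappa)^2\|y\|^2+\tau^2\nu\le\vartheta^2h^2$ shows that $u\in C$. Moreover, $\langle u,w\rangle>0$ and $\|u-w\|^2\le2\tau^2\nu$. By (5.1) and (5.2),

$$\langle u,q_j\rangle=(1-\kappa)\langle w,q_j\rangle+\kappa h\langle e_1,q_j\rangle-\tau\langle N_{j-1},q_j\rangle\le2Mr^2-\frac{\tau\nu}2=0.$$

Thus, whatever the value of $\gamma_j\ge0$, (2.3) yields

$$\|P_C(w-\gamma_jq_j)\|^2\ge\frac{\langle u,w\rangle^2}{\|u\|^2}\ge r^2-\|u-w\|^2\ge r^2-\frac{32M^2r^4}\nu.$$

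The projection onto $X$ is $P_C$ followed by projection onto the unit ball [5]. This proves (5.3).

Since $\nu\ge128M^3$, (5.3) implies $r_{j-1}^2\le(1+1/(2M))r_j^2$. The projection inequality also gives $\langle w_j,q_j\rangle\le\langle w_{j-1},q_j\rangle$. It follows that both $\langle w_j,q_{j+1}\rangle/r_j^2$ and $\langle e_1,q_{j+1}\rangle/r_j$ are at most

$$1+2(M_{j+1}-1)\left(1+\frac1{2M}\right)\le2M_{j+1}.$$

This completes the induction.

By (5.3), $r_j^{-2}\le r_{j-1}^{-2}+64M^2/\nu$. Hence $r_j^2\ge(1+64M^2t/\nu)^{-1}$ for all $j\le t$. The first coordinate of $w_j$ is at least $r_j/\sqrt2$, and a common lower bound on this coordinate passes to convex combinations. Undoing the scaling proves the theorem. □

In particular, suppose that $\delta\ge1024$ and $t\le e^{\nu/128}/2$. Both the classical method and the method of [20] then have expected objective error at least a constant times $(\sigma^2/c)\min\{1,\nu/t\}$ on this problem. If also $t\ge\nu$, method (1.4) improves on them by a factor of order at least

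$$\nu/D=\rho\sqrt{1+\log\rho}.$$

### 5.2. Methods that know the constraint set

The obstruction in Theorem 4.1 comes from the restricted access to $X$. The next result shows this by combining exponential-weights aggregation [12] with Catoni's logarithmic influence function [7].

**Proposition 5.2.** *Assume (i)–(v). A method that is given $X$ and has unlimited computation can use $t$ subgradients to achieve*

$$\mathbb E[f(\widehat w)]-f(w^\star)\le C_0\,\frac{\sigma^2\delta\log(2t)}{ct},$$

*where $C_0$ is an absolute constant.*

*Proof.* Assume that $c=1$, so that $X$ has diameter at most $2\sigma$ by (2.2). Let $S$ be the set of points of $X$ whose tangent cones have statistical dimension at most $\delta$. It contains $w^\star$.

Sudakov's inequality [22] states that an $\epsilon$-separated finite set $A$ satisfies $\epsilon\sqrt{\log|A|}\le C_1\mathbb E\max_{x\in A}\langle Z,x\rangle$, where $C_1$ is an absolute constant. If $w\in S$ and $A\subset X$ lies within distance $2\epsilon$ of $w$, then (2.3) bounds this expectation by $2\epsilon\sqrt\delta$. The part of $S$ within distance $2\epsilon$ of $w$ is therefore covered by at most $e^{4C_1^2\delta}$ balls of radius $\epsilon$ centered in $S$. Repeated halving gives a $(\sigma/t)$-net $U\subset S$ with $\log|U|=\mathcal O(\delta\log(2t))$.

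Give each $u\in U$ initial weight one, and put $\eta:=1/(8\sigma^2)$. At step $j$, query the weighted mean $w_j$ of $U$. Then multiply the weight of $u$ by $1+x_u+x_u^2/2$, where

$$x_u:=\eta\left(\langle\mathsf G(w_j,\xi_j),w_j-u\rangle-\frac14\|w_j-u\|^2\right).$$

Conditionally on the past, (iv) and the diameter bound give $\mathbb E[x_u^2]/2\le\eta\|w_j-u\|^2/4$. The weighted mean of the vectors $w_j-u$ is zero, so the expected total weight does not increase.

On the other hand, $(1+x+x^2/2)(1-x+x^2/2)\ge1$ implies $\log(1+x+x^2/2)\ge x-x^2/2$. By (2.1), the logarithm of the weight of $u$ therefore increases in conditional expectation by at least $\eta(f(w_j)-f(u))$. Jensen's inequality gives

$$\eta\sum_{j=1}^t\left(\mathbb E[f(w_j)]-f(u)\right)\le\log|U|.$$

Choose $u$ within distance $\sigma/t$ of $w^\star$, so that $f(u)-f(w^\star)\le\sigma^2/t$. The average $\widehat w$ of $w_1,\ldots,w_t$ satisfies the asserted bound. □

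For example, let $\nu=\delta^3$ and $t=\lceil\delta^{3/2}\rceil$, and let $\delta\to\infty$. The error in Proposition 5.2 is $o(\sigma^2/c)$. Every projection method with at most $e^{\delta/128}/4$ projections still has worst-case error of order $\sigma^2/c$.

### 5.3. Application to the SVM problem

Consider (1.1) with labels $y\in\{\pm1\}$ and features satisfying $\mathbb E\langle x,v\rangle^2\le\|v\|^2$ for all $v$. No higher moments are assumed. Let $X$ be an $\ell_1$ ball centered at zero with radius at most $1/\lambda$. Suppose that $w^\star$ lies on its boundary and has at most $k$ nonzero coordinates, where $k\le n$ is known.

The oracle $\mathsf G=\lambda w-\mathbf 1\{y\langle w,x\rangle<1\}yx$ satisfies (iii) and (iv) with $\sigma=2$ and $\nu=n$. The statistical dimension of the tangent cone is $\mathcal O(k\log(en/k))$ [3, 9], so $D=\mathcal O(\sqrt{nk})$. Theorem 3.1(a) gives

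$$\mathbb E[f(w_t)]-f(w^\star)=\mathcal O\left(\frac{\sqrt{nk}}{\lambda t}\right),$$

compared with the classical bound $\mathcal O(n/(\lambda t))$. Theorem 4.1 concerns general sets accessed by projection, so it does not rule out faster methods designed for this particular set.

## 6. Conclusion

Under second-moment conditions, and for $(t+1)^2\le Q\le e^{\delta/128}/4$, the optimal error of projection methods for Problem 1.1 has order $(\sigma^2/c)\min\{1,D/t\}$. A truncated direction with $\beta_t=1-1/t$, combined with perturbed projections, attains it. Directions with $\beta_t\le1/t$ can lose a factor of order $\nu/D$, regardless of their step sizes. For nonsmooth objectives, our method uses $\lceil t/m\rceil$ projections at iteration $t$. We leave open whether a bounded number per iteration suffices, as it does for smooth objectives.
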